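# Learning Orthogonal Multi-Index Models: The Sharp Sample Complexity of Online SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Lee showed that the information exponent alone does not determine the cost of learning a multi-index model. They studied targets $f_*(x)=\sum_{k=1}^P\phi(v_k^*\cdot x)$ with orthonormal directions in $\mathbb R^d$, where the first two nonzero Hermite terms of $\phi$ have degrees $2$ and $L\ge3$. They proved that online SGD recovers the directions from $\tilde O(dP^{L-1})$ samples.

We show that the sample complexity of their algorithm is $\tilde\Theta(dP^{L/2}+P^L)$. The upper bound uses a constant step size, and the lower bound holds for every step-size schedule, including adaptive ones. We also give a one-pass spectral initialization that lowers the total to $\tilde O(dP+P^{L/2+1})$. With noisy labels, this is statistically optimal up to logarithms when $d\ge P^{L/2}$.

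## 1 Introduction

A multi-index model depends on its input only through a few linear projections. For a single projection of a Gaussian input, online SGD needs about $d^{(\mathrm{IE}-1)\vee1}$ samples [BAGJ21]. Here the information exponent IE is the lowest degree in the Hermite expansion of the link function.

With several projections, more than one degree can matter. Consider $f_*(x)=\sum_{k\le P}\phi(v_k^*\cdot x)$ with orthonormal $v_k^*$. Its degree-2 part reveals the span of the directions, but is invariant under rotations of that span. The directions themselves must be read from the next nonzero degree $L$. Ren and Lee [RL24] proved that online SGD performs these two tasks in turn, using $\tilde O(dP^{L-1})$ samples.

Their analysis of the second task sets aside the degree-2 term. The weak degree-$L$ signal must then overcome the gradient noise in all $d$ coordinates. We show that the degree-2 term keeps absorbing the noise outside the relevant subspace throughout training. The degree-$L$ signal therefore competes with only $P$ noisy coordinates. This permits a larger step size, and the resulting rate is the best that the algorithm can achieve.

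**Theorem 1.1** (Informal version of Theorems 2.1–2.3). *Let $\phi=\hat\phi_2h_2+\sum_{l\ge L}\hat\phi_lh_l$ with $\hat\phi_2\hat\phi_L\ne0$, and let $\operatorname{polylog}d\le P\le d$. Consider recovering every $v_k^*$ to squared error $\varepsilon$ with a network of width $\tilde O(P)$.*

1. *Randomly initialized online SGD succeeds with $\tilde O(dP^{L/2}+P^L+dP/\varepsilon)$ samples.*
2. *Under every step-size schedule, it needs $\tilde\Omega(dP^{L/2}+P^L+dP/\varepsilon)$ samples to recover even one direction.*
3. *With a spectral initialization, $\tilde O(P^{L/2+1}+dP/\varepsilon)$ samples suffice in total.*

For example, take $L=6$, $P=d^{1/3}$ and constant $\varepsilon$. The bound of [RL24] is $d^{8/3}$, the sharp rate of their algorithm is $d^2$, and the spectral initialization gives $d^{4/3}=dP$.

**Organization.** Section 2 gives the setting and the formal results. Section 3 describes the population dynamics, and Section 4 explains how noise limits the step size. Section 5 discusses limitations. All proofs are in the appendix.

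### 1.1 Related work

The closest work is [RL24], whose bound is, to our knowledge, the best previous one for online SGD in this model. We take from it the model, the algorithm and the division into two substages. We also use three of its ideas: the gap at initialization, the cancellation of the normalization in ratios of coordinates, and induction with stopping times. Ratio coordinates are also standard in online PCA [LWLZ18].

For links without a degree-2 term, [OSSW24] proves an $\tilde O(Pd^{\mathrm{IE}-1})$ bound, and [RNWL25] finds the recovery time of each direction under the squared loss. The work [ZXDF26] treats interacting neurons when low- and high-degree terms are both present. It uses a modified gradient flow, polylogarithmic $P$ and $d^{3+c}$ samples. Specialization times for width proportional to $d$ are estimated in [ZBG26]. In [DKLM26], message passing achieves a weak form of specialization from $\Theta(dP)$ samples, with $d\to\infty$ taken before $P\to\infty$.

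Lower bounds for SGD in terms of the information exponent appear in [BAGJ21, BS26]. They restrict the step size, and at $\mathrm{IE}=2$ they are essentially linear in $d$. Our lower bound starts from the comparison between gradient signal and normalization loss explained in [DNGL23]. We apply it on two coupled scales and for steps of any size.

Estimating the subspace and then decomposing a tensor inside it goes back at least to [ZSJ+17], which uses $d\cdot\operatorname{poly}(P,\log d)$ samples. Our initialization combines this plan with three known devices: contracting a tensor with itself [HSSS16], separating components by Gaussian weights [MSS16, SS17], and power iteration with fresh noise [HP14].

### 1.2 Our contributions

- We improve the cost of directional recovery in [RL24] by a factor $\min(P^{L/2-1},d/P)$, for the same algorithm and width. The proof allows label noise and every $1\le P\le d$.
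- We prove a lower bound that matches in $d$, $P$ and $\varepsilon$, up to logarithms.
- We show that a different initialization removes the term $dP^{L/2}$ and reduces $P^L$ to $P^{L/2+1}$.

## 2 Setup and main results

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. Fix $\varepsilon\in(0,1/8]$ and $\delta\in(0,1)$, and put
$$\ell=\lceil C_0+\log(d/(\varepsilon\delta))\rceil,\qquad p=\ell^2 .$$
All constants depend only on $\phi$. The constant $C$ is sufficiently large, and exponents written as $\ell^{O(1)}$ do not depend on it. The constant $C_0$ is chosen last. The notation $\tilde O$ hides powers of $\ell$.

Widths and sample sizes are assumed to be at most $e^{2L\ell}$. Our choices satisfy this, and larger values are covered by decreasing $\delta$. An event holds *w.h.p.* if it fails with probability at most $e^{-\ell^2+O(\ell)}$. An intersection of $e^{O(\ell)}$ such events still holds w.h.p., and in particular with probability at least $1-\delta/2$.

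### 2.1 Input and target function

The samples are independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and
$$y=f_*(x)+\text{noise},\qquad f_*(x)=\sum_{k=1}^P\phi(v_k^*\cdot x).$$
The noise is $\mathcal N(0,\varsigma^2)$ and independent of $x$, with $0\le\varsigma^2\le P$. The setting of [RL24] is $\varsigma=0$. The $v_k^*$ are orthonormal, and by rotation invariance we take $v_k^*=e_k$.

**Assumption 1.** The link $\phi$ is locally absolutely continuous, and $\phi,\phi'$ have polynomial growth. In the normalized Hermite basis, $\phi=\hat\phi_2h_2+\sum_{l\ge L}\hat\phi_lh_l$, with $L\ge3$ and $\hat\phi_2\hat\phi_L\neq0$.

Put $b_l=l\hat\phi_l^2$, $B=\sum_lb_l<\infty$ and $\psi(u)=\sum_{l\ge L}b_lu^{l-2}$. For $|u|\le1$ we have $|\psi(u)|\le B|u|^{L-2}$ and $|b_2+\psi(u)|\le B$.

### 2.2 Learner model and the training algorithm

The learner is $f(x;a,V)=\sum_{i=1}^ma_i\phi(v_i\cdot x)$, with $m$ even and $\|v_i\|=1$. Its loss is $\mathcal L(a,V)=\frac12\mathbb E(f_*-f)^2$. Training follows [RL24].

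- **Initialization.** Draw $v_{0,1},\dots,v_{0,m/2}$ independently and uniformly from the sphere, and set $v_{0,m/2+i}=-v_{0,i}$.
- **Stage 1.** For $0\le t<T$, update each neuron by spherical SGD on the correlation loss:
$$v_{t+1}=\frac{v_t+\eta_tg_t}{\|v_t+\eta_tg_t\|},\qquad g_t=y_t\phi'(v_t\cdot x_t)(I-v_tv_t^\top)x_t.$$
- **Stage 2.** On $N$ fresh samples, let $\hat a$ minimize $\frac1N\sum_n(y_n-f(x_n;a,V_T))^2+\varepsilon\|a\|^2$.

Let $\mathcal F_t$ be generated by the initialization and the samples with index below $t$.

**Lemma 2.1** (First-layer gradients). *For a unit vector $v$, let $s=y\phi'(v\cdot x)$, $x^\perp=(I-vv^\top)x$ and $g=sx^\perp$. There are $\Lambda=\ell^{O(1)}\ge1$ and a constant $c_0>0$, independent of $v$, such that the following hold.*

(a) *With $\rho=\sum_{j\le P}(b_2+\psi(v_j))v_j^2$,*
$$\mathbb Eg_k=\big(\mathbf 1\{k\le P\}(b_2+\psi(v_k))-\rho\big)v_k.$$

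(b) *Both $\|y\|_{L^{3p}}$ and $\|s\|_{L^p}$ are at most $\Lambda\sqrt P$. For every $u$, $\|\langle g,u\rangle\|_{L^p}\le\Lambda\sqrt P\,\|(I-vv^\top)u\|$.*

(c) *If $P\ge1/c_0$, then $\mathbb P(|s|\ge c_0\sqrt P)\ge c_0$.*

### 2.3 Main results

**Theorem 2.1** (Main theorem). *Let $1\le P\le d$, $m\ge CP\log(2P/\delta)$ and $N\ge\ell^Cm/\varepsilon$. Run Stage 1 with step size $\eta$ for $T_1$ steps and then with step size $\eta'$ for $T_2$ steps, where*
$$0<\eta\le\frac{\ell^{-C}}{dP+P^{L/2+1}},\quad T_1\ge\frac{\ell^4P^{L/2-1}}{\eta},\qquad 0<\eta'\le\frac{\ell^{-C}\varepsilon}{dP},\quad T_2\ge\frac{\ell^4}{\eta'}.$$
*Then, with probability at least $1-\delta$,*
$$\max_{k\le P}\min_{i\le m}\|v_{T,i}-v_k^*\|^2\le\varepsilon\qquad\text{and}\qquad\mathcal L(\hat a,V_T)\le C(P\varepsilon+P^2\varepsilon^2).\tag{1}$$
*In particular, $\tilde O(dP^{L/2}+P^L+dP/\varepsilon)$ samples suffice.*

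**Remark.** Taking $\eta=\eta'$ gives the constant-step algorithm of [RL24], at a cost of $\tilde O(dP^{L/2}/\varepsilon+P^L)$ samples.

To obtain $\mathcal L\le\varepsilon_*\le1$, take $\varepsilon$ to be a small multiple of $\varepsilon_*/P$. With two step sizes, the cost is
$$\tilde O(dP^{L/2}+P^L+dP^2/\varepsilon_*).$$
The bound stated in [RL24, Theorem 2.1] is $\tilde O(dP^{L-1}\varepsilon_*^{-6}\delta^{-2})$. For this loss criterion, the gain in $(d,P)$ starts at $L=4$. For directional recovery, it starts at $L=3$.

**Theorem 2.2** (Lower bound). *Let $\ell^C\le P\le d$. Run Stage 1 from the random initialization with arbitrary $\mathcal F_t$-measurable step sizes $\eta_t\ge0$. They may differ between neurons and may depend on the target. With probability at least $1-\delta$, the following hold for all $t\le T$, $i\le m$ and $k\le P$.*

(a) *If $T\le\ell^{-C}(dP^{L/2}+P^L)$, then $\langle v_{t,i},v_k^*\rangle^2\le\ell^C/(2P)$. Moreover, $\mathcal L(a,V_t)\ge\hat\phi_L^2P/8$ whenever $\|a\|_1\le\ell^{-C}P^{L/2}$.*

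(b) *If $T\le\ell^{-C}dP/\varepsilon$, then $\|v_{t,i}-v_k^*\|^2>\varepsilon$.*

**Theorem 2.3** (Spectral initialization). *In Theorem 2.1, use the initialization of Section 4.3 and take $T_1=0$. Then (1) holds with probability at least $1-\delta$. The total number of samples can be taken to be $\tilde O(P^{L/2+1}+dP/\varepsilon)$.*

## 3 The gradient flow analysis

This section is motivation, and the proofs use only its notation. Consider a neuron with $v_1>\max_{2\le k\le P}|v_k|$. Define
$$z_k=v_k/v_1,\qquad\zeta=(z_2,\dots,z_d).$$
Then $v_1^{-2}=1+\|\zeta\|^2$ and $\|v-e_1\|\le\|\zeta\|$. By Lemma 2.1(a), the population flow is $\dot z_k=-\beta_kz_k$, where
$$\beta_k=\begin{cases}\psi(v_1)-\psi(v_k),&2\le k\le P,\\ b_2+\psi(v_1),&k>P.\end{cases}\tag{2}$$
Thus every coordinate contracts, at one of two very different speeds.

**Stage 1.1: learning the subspace.** The coordinates $k>P$ contract at rate at least $b_2$. They bring $\|\zeta\|$ from about $\sqrt d$ to about $\sqrt P$ in logarithmic time.

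**Stage 1.2: learning the directions.** If $\|\zeta\|\approx R\ge1$ and the initial gap persists, the coordinates $k\le P$ contract at rate about $R^{2-L}$. The slowest scale is $R\approx\sqrt P$, which takes time about $P^{L/2-1}$. The coordinates $k>P$ keep their constant rate during this whole period.

## 4 From gradient flow to online SGD

### 4.1 Technical lemmas for noisy dynamics

We use three general lemmas, proved in Appendix G. The first controls noise over a time window.

**Lemma 4.1.** *Let $D_t$ be $\mathcal F_{t+1}$-measurable and $\sigma_t\ge0$ be $\mathcal F_t$-measurable, with $\mathbb E[|D_t|^p\mid\mathcal F_t]\le\sigma_t^p$. Fix $\lambda>0$ and a window of $j\le e^{O(\ell)}$ consecutive times. Then w.h.p., with sums over this window,*
$$\Big|\sum(D_t-\mathbb E[D_t\mid\mathcal F_t])\Big|\le5\lambda\sum\sigma_t^2+\frac{2\ell^2}\lambda .$$
*If $\sigma_t=\sigma$ is deterministic, a suitable $\lambda$ gives the bound $7\ell\sigma\sqrt j$.*

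The second says that a coordinate contracting at rate $\alpha$ accumulates noise for only $1/\alpha$ steps. It is deterministic, so the rates may depend on the noise.

**Lemma 4.2.** *Suppose $X_{t+1}=(1-\alpha_t)X_t+\xi_t$ for $0\le t<n$, where $0\le\alpha\le\alpha_t\le1$. Suppose $|\sum_{t=n-j}^{n-1}\xi_t|\le F(j)$ for $1\le j\le n$, where $F$ is concave and nondecreasing. Then*
$$|X_n|\le e^{-\alpha n}|X_0|+F(\min\{n,1/\alpha\}).$$

The third sums the one-step estimates in the lower bound.

**Lemma 4.3.** *Let $\omega_t\in[0,1]$ be $\mathcal F_t$-measurable, and let $D_t$ and $\chi_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, suppose that $D_t$ has mean $\mu_t$ and $L^p$ norm at most $4\ell^{-7}\sqrt{\omega_t}$, and that $\chi_t$ has mean at least $c_0$. Then w.h.p., on every window in $[0,T)$,*
$$\sum\big(D_t+\ell^{-5}\omega_t-\ell^{-3}\omega_t\chi_t\big)\le\frac1{10}+\sum\big(\mu_t-\ell^{-4}\omega_t\big).$$

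### 4.2 Sample complexity of online SGD

Here is the calculation behind Theorem 2.1, with logarithms omitted. When $\|\zeta\|\approx R\ge1$, each step adds noise of variance $\eta^2PR^2$ to $z_k$. By Lemma 4.2, the accumulated squared error is about $\eta PR^2/\beta_k$. To halve $\|\zeta\|$, we therefore need
$$\underbrace{d\cdot\eta PR^2}_{k>P}+\underbrace{P\cdot\eta PR^L}_{k\le P}\ll R^2 .$$
At $R=\sqrt P$, this means $\eta\ll1/(dP+P^{L/2+1})$. The analysis of [RL24] instead requires $\eta\ll1/(dP^{L/2})$. Dividing the flow time $P^{L/2-1}$ by the larger step size gives $dP^{L/2}+P^L$.

The lower bound shows that both restrictions are necessary. Steps much larger than $1/(dP)$ drain mass from the relevant subspace. Steps much larger than $P^{-L/2-1}$ randomize the direction within it. Appendix E shows that alternating large and small steps does not avoid either effect.

### 4.3 A spectral initialization

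SGD must keep its steps below $1/(dP)$ throughout the long search inside the subspace. We can avoid this by estimating the subspace once and searching there separately.

For $\tilde x\in\mathbb R^P$, let $\mathcal H(\tilde x)$ be the symmetric order-$L$ tensor satisfying $\langle\mathcal H(\tilde x),u^{\otimes L}\rangle=h_L(u\cdot\tilde x)$ for all unit $u$. We view it as a $P\times P^{L-1}$ matrix.

1. Average $y(xx^\top-I)/(\sqrt2\hat\phi_2)$ over $\lceil\ell^CdP\rceil$ samples. Let $U\in\mathbb R^{d\times P}$ hold the top $P$ eigenvectors.
2. For $0\le j\le\ell$, form two averages $\hat M_j,\hat M_j'$ of $y\mathcal H(U^\top x)/\hat\phi_L$. Each uses $\lceil\ell^CP^{L/2+1}\rceil$ fresh samples.
3. Draw $W_0\in\mathbb R^{P\times P}$ with independent standard Gaussian entries, and iterate
$$W_{j+1}=\hat M_j\,(W_j\otimes I_{P^{L-2}})\,(\hat M_j')^\top,\qquad 0\le j\le\ell.$$
4. Let $w$ be a top unit eigenvector of $W_{\ell+1}+W_{\ell+1}^\top$. Initialize two neurons at $\pm Uw$.

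Repeat steps 3 and 4 with $m/2$ independent choices of $W_0$, keeping the same averages. The running time is polynomial for fixed $L$.

In the basis of the true directions, the noiseless iteration erases the off-diagonal entries of $W_0$. The largest diagonal entry then selects one direction.

## 5 Conclusion and limitations

We determined the number of samples that spherical online SGD needs for directional recovery in the model of [RL24], up to logarithms. A spectral initialization improves on this rate.

Like [RL24], we assume a known link, orthonormal directions and equal signal strengths. Theorem 2.2 concerns the stated update rule, with step sizes chosen before the current sample is seen. It does not cover other losses, label transformations or reuse of data. The term $dP$ in Theorem 2.3 is necessary with noisy labels (Proposition F.3), but we do not prove that $P^{L/2+1}$ is necessary.

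## A Preliminaries

### A.1 Standard facts

If $\|X\|_{L^p}\le\sigma$, Markov's inequality gives
$$\mathbb P(|X|>3\sigma)\le e^{-p},\qquad\mathbb E|X|\mathbf 1\{|X|>3\sigma\}\le\sigma e^{-p}.\tag{3}$$
A 1-Lipschitz function of a standard Gaussian vector is within $2\ell$ of its mean w.h.p.

For unit $u,v$, we have $\mathbb E[h_l(u\cdot x)h_{l'}(v\cdot x)]=\mathbf 1\{l=l'\}\langle u,v\rangle^l$. A degree-$L$ Gaussian polynomial $Q$ satisfies $\|Q\|_{L^q}\le q^{L/2}\|Q\|_{L^2}$ for $q\ge2$ (hypercontractivity). See [O'D14] for both facts.

We use two inequalities from [Tro12].

- *Chernoff.* Average $N$ i.i.d. positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $M$. The average is $\succeq I/2$ except with probability $me^{-N/(8M)}$.
- *Bernstein.* Let $Z_i$ be independent centered $n_1\times n_2$ matrices of norm at most $M$. If $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\nu$, then $\mathbb P(\|\sum Z_i\|\ge t)\le(n_1+n_2)e^{-t^2/(2\nu+2Mt/3)}$.

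### A.2 Population and per-sample gradients

*Proof of Lemma 2.1.* (a) For $u\perp v$, Gaussian integration by parts along $u$ gives
$$\mathbb E[\phi(x_k)\phi'(v\cdot x)\,u\cdot x]=u_k\,\mathbb E[\phi'(x_k)\phi'(v\cdot x)]=u_k\sum_lb_lv_k^{l-1}.$$
Hence $\mathbb Eg=(I-vv^\top)\sum_{k\le P}(b_2+\psi(v_k))v_ke_k$.

(b) By polynomial growth, $\phi(x_1)$ and $\phi'(x_1)$ have $L^{3p}$ norm $\ell^{O(1)}$. The $\phi(x_k)$ are independent and centered. The Marcinkiewicz–Zygmund inequality gives $\|f_*\|_{L^{3p}}\le O(\sqrt{pP})\|\phi(x_1)\|_{L^{3p}}$. Add the label noise and apply Hölder's inequality.

(c) Choose $c_1>0$ with $\pi=\mathbb P(|\phi'(x_1)|\ge c_1)>0$. By the Berry–Esseen theorem,
$$\sup_a\mathbb P(|f_*-a|\le c_2\sqrt P)=O(c_2+P^{-1/2}).$$
This is at most $\pi/2$ for small $c_2$ and large $P$. Conditioning on the label noise gives $\mathbb P(|y|\le c_2\sqrt P)\le\pi/2$. Thus $|s|\ge c_1c_2\sqrt P$ with probability at least $\pi/2$. ∎

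### A.3 Typical structure at initialization

The next lemma is a version of the initial gap estimate in [RL24].

**Lemma A.1.** *Draw $m/2$ independent standard Gaussian vectors in $\mathbb R^P$, where $m\ge CP\log(2P/\delta)$. With probability at least $1-\delta/2$, for each $k\le P$ one of these vectors $G$ satisfies*
$$G_k\ge1,\qquad|G_j|\le(1-2/\ell)G_k\quad(j\le P,\ j\ne k).\tag{4}$$

*Proof.* Define $a$ by $\mathbb P(G_1>a)=1/(8P)$, so that $1\le a\le\sqrt{2\ell}$. Let $a'=a/(1-2/\ell)$. Then $a'^2-a^2\le10$.

For $t\ge1$, the Gaussian tail lies between $\varphi(t)/(2t)$ and $\varphi(t)/t$, where $\varphi$ is the density. Hence $\mathbb P(G_k>a')\ge e^{-5}/(32P)$. Independently, all other $|G_j|$ are at most $a$ with probability at least $3/4$. So each vector satisfies (4) with probability $\Omega(1/P)$. Independence of the vectors and a union bound over $k$ finish the proof. ∎

## B Stage 1: recovery of the subspace and directions

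One lemma handles both substages. Let $\mathcal B(R,\gamma)$ be the set of unit vectors satisfying
$$v_1>0,\qquad\|\zeta\|\le R,\qquad|z_k|\le\gamma\ \ (2\le k\le P),\qquad|z_k|\le3\ell\gamma\ \ (k>P).$$

**Lemma B.1** (Halving). *Let $0<R\le4\ell\sqrt d$, $\bar R=\max(R,1)$ and $0<\gamma\le1-\ell^{-1}-\ell^{-3}$. Start from $v_0\in\mathcal B(R,\gamma)$, with a constant step size satisfying*
$$\eta\le\frac{\ell^{-C}\min(R,1)^2}{dP},\qquad\text{and also}\quad\eta\le\ell^{-C}P^{-L/2-1}\ \text{ if }R>1.\tag{5}$$
*Let $n\le e^{O(\ell)}$ be as in one of the following cases.*

- *Stage 1.1: $R>4\sqrt P$ and $n=\lceil3/(\eta b_2)\rceil$.*
- *Stage 1.2: $R\le4\sqrt P$ and $n\ge3/(\eta\beta)$, where $\beta=\ell^{-2}\bar R^{2-L}$.*

*Then $v_n\in\mathcal B(R/2,\gamma+\ell^{-3})$ w.h.p.*

*Proof.* Let $\tau$ be the first exit time from $\mathcal B(2R,\gamma+\ell^{-3})$. For $t<\tau$ we have $1/v_{t,1}\le3\bar R$ and $\|e_k-z_{t,k}e_1\|\le4\ell$.

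**Contraction rates.** Before $\tau$, the rates (2) are at most $2B\le1/\eta$. For $k>P$, we have $\beta_{t,k}\ge b_2$. For $2\le k\le P$, we have $|z_{t,k}|\le1-1/\ell$, so every term in the series for $\psi(v_{t,1})-\psi(v_{t,k})$ is nonnegative. Keeping the first term gives
$$\beta_{t,k}\ge b_L\ell^{-1}(3\bar R)^{2-L}\ge\ell^{-2}\bar R^{2-L}.$$

**The recursion.** For $t<\tau$, define
$$D_{t,1}=\frac{\eta g_{t,1}}{v_{t,1}},\qquad D_{t,k}=\frac{\eta(g_{t,k}-z_{t,k}g_{t,1})}{v_{t,1}}\quad(k\ge2),$$
and set these variables to zero afterwards. By Lemma 2.1, their conditional $L^p$ norms are at most $\sigma=12\ell\Lambda\eta\sqrt P\bar R$. For $k\ge2$ and $t<\tau$, the conditional mean of $D_{t,k}$ is $-\eta\beta_{t,k}z_{t,k}$.

For large $C$, condition (5) gives
$$\frac{4\sigma^2}{\eta b_2}\le\frac{\ell^{-14}R^2}{d},\qquad\text{and in Stage 1.2,}\quad\frac{\sigma^2}{\eta\beta}=144\ell^4\Lambda^2\eta P\bar R^L\le\frac{\ell^{-14}R^2}P.\tag{6}$$
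For the second bound, use $P\le d$ if $R\le1$, and $R^{L-2}\le(4\sqrt P)^{L-2}$ otherwise.

The first bound implies $\sigma\le1/6$. By (3), w.h.p. all $|D_{t,k}|\le3\sigma\le1/2$. For $t<\tau$ it follows that $v_{t+1,1}>0$. The normalization cancels in $z$, so
$$z_{t+1,k}=z_{t,k}+\frac{D_{t,k}}{1+D_{t,1}}=(1-\eta\beta_{t,k})z_{t,k}+\xi_{t,k}.$$
Here $\xi_{t,k}$ differs from $D_{t,k}-\mathbb E[D_{t,k}\mid\mathcal F_t]$ by at most $18\sigma^2$. By Lemma 4.1, w.h.p. every sum of $j$ consecutive $\xi_{t,k}$ before $\min(\tau,n)$ has absolute value at most
$$F(j)=7\ell\sigma\sqrt j+18\sigma^2j.$$

**Accumulated error.** Apply Lemma 4.2 at a time $t\le\min(\tau,n)$, and let $E_k$ be the resulting error term for coordinate $k$.

For $k>P$, and for all $k$ in Stage 1.1, the argument of $F$ is at most $4/(\eta b_2)$. By (6), $E_k\le\ell^{-5}R/\sqrt d$. For $k\le P$ in Stage 1.2, the argument is at most $1/(\eta\beta)$, so $E_k\le\ell^{-5}R/\sqrt P$. In either stage,
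$$\max_kE_k\le\ell^{-3},\qquad\Big(\sum_kE_k^2\Big)^{1/2}\le2\ell^{-5}R.$$
Since $|z_{t,k}|\le|z_{0,k}|+E_k$, we get $v_t\in\mathcal B(2R,\gamma+\ell^{-3})$. Hence $\tau>n$.

In Stage 1.1, the coordinates $k>P$ contract by $e^{-3}$ up to these errors, and the others have total norm at most $\sqrt P<R/4$. In Stage 1.2, every coordinate contracts by $e^{-3}$ up to these errors, because $\beta\le b_2$. In both cases,
$$\|\zeta_n\|\le(1/4+e^{-3}+2\ell^{-5})R\le R/2.\qquad∎$$

## C Stage 2: training the second layer

**Lemma C.1.** *Suppose each $e_k$, $k\le P$, has a neuron $u_k$ with $\|u_k-e_k\|^2\le\varepsilon$. If $N\ge\ell^Cm/\varepsilon$, then w.h.p. $\mathcal L(\hat a,V)=O(P\varepsilon+P^2\varepsilon^2)$.*

*Proof.* These $P$ neurons are distinct. Let $a^*$ be their indicator vector, and put $\Delta=f_*-f(\cdot\,;a^*,V)$. Then
$$\mathbb E\Delta^2=\sum_{l\ge2}\hat\phi_l^2\sum_{j,k\le P}\big(\mathbf 1\{j=k\}+\langle u_j,u_k\rangle^l-2u_{j,k}^l\big).$$
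Each diagonal term is $2(1-u_{k,k}^l)\le l\varepsilon$. For $j\ne k$, we have $|\langle u_j,u_k\rangle|\le|u_{j,k}|+|u_{k,j}|+\varepsilon$. Also $\sum_{j\ne k}u_{j,k}^2\le P\varepsilon$. The off-diagonal terms therefore sum to at most $8P\varepsilon+3P^2\varepsilon^2$. Hence $\mathbb E\Delta^2=O(P\varepsilon+P^2\varepsilon^2)$.

Since $\|\Delta\|_{L^p}\le\ell^{O(1)}P$, truncation by (3) and Bernstein's inequality give, w.h.p.,
$$\frac1N\sum_n\Delta(x_n)^2\le2\mathbb E\Delta^2+\frac{\ell^{O(1)}P^2}N\le2\mathbb E\Delta^2+P\varepsilon.$$

Let $\Phi(x)=(\phi(v_i\cdot x))_{i\le m}$, with second-moment matrix $\Sigma$ and empirical version $\hat\Sigma$. Truncate $\Phi$ to zero when $\|\Phi\|^2$ exceeds three times its $L^p$ norm, which is $\ell^{O(1)}m$. W.h.p. this changes no sample, and the new second moment $\tilde\Sigma$ satisfies $\Sigma\preceq\tilde\Sigma+\varepsilon I$. Apply the Chernoff bound to the truncated $\Phi\Phi^\top+\varepsilon I$, conjugated by $(\tilde\Sigma+\varepsilon I)^{-1/2}$. It shows that $S:=\hat\Sigma+\varepsilon I\succeq\Sigma/2$ w.h.p.

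Let $Q$ have columns $S^{-1/2}\Phi(x_n)/\sqrt N$, so that $\|Q\|\le1$. Let $\boldsymbol\Delta=(\Delta(x_n))_n$, and let $\mathbf n$ be the vector of label noises. The normal equations read
$$S^{1/2}(\hat a-a^*)=N^{-1/2}Q(\boldsymbol\Delta+\mathbf n)-\varepsilon S^{-1/2}a^*.$$
The last term has squared norm at most $P\varepsilon$. W.h.p., $\|Q\mathbf n\|^2/N\le4\ell^2Pm/N\le P\varepsilon$. Thus $(\hat a-a^*)^\top\Sigma(\hat a-a^*)=O(\mathbb E\Delta^2+P\varepsilon)$, and the triangle inequality completes the proof. ∎

## D Proof of the main theorem

Write each independently initialized neuron as $G/\|G\|$, with $G\sim\mathcal N(0,I_d)$. W.h.p. all entries of all these vectors have magnitude at most $2\ell$. Work also on the event of Lemma A.1.

Fix a target direction, relabel it as $e_1$, and take a neuron satisfying (4). It starts in $\mathcal B(R_0,1-2/\ell)$, where $R_0$ is a power of two in $[2\ell\sqrt d,4\ell\sqrt d]$.

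Apply Lemma B.1 with step size $\eta$, successively for $R=R_0,R_0/2,\dots,1$. There are at most $\ell$ applications. Thus $\gamma$ grows by at most $\ell^{-2}$ and stays in the permitted range. Each application needs at most $\ell^3P^{L/2-1}/\eta$ steps. The last one belongs to Stage 1.2, so we may extend it to end exactly at $T_1$. At that time $v_1>0$ and $\|\zeta\|\le1/2$.

Now use step size $\eta'$, and apply the lemma for $R=1/2,1/4,\dots$ as long as $R>\sqrt\varepsilon$. Each application may take $\gamma=1/2$, because $\|\zeta\|\le1/2$. Condition (5) holds because $R^2>\varepsilon$. There are at most $\ell$ applications, each needing at most $\ell^3/\eta'$ steps. Extend the last one to end at $T=T_1+T_2$. Then
$$\|v_T-e_1\|^2\le\|\zeta_T\|^2\le\varepsilon.$$
A union bound over the $P$ directions and Lemma C.1 prove Theorem 2.1. ∎

## E Proof of the lower bound

Put $K=\ell^{14}\Lambda^2$ and $\kappa=2\ell/\sqrt K$. For large $C$ we have $P\ge\ell^C\ge8K$. It suffices to prove the claims about overlaps and distances w.h.p. for one neuron.

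We use the notation of Lemma 2.1 and put $\chi_t=\mathbf 1\{|s_t|\ge c_0\sqrt P\}$. Within a single step, we drop $t$ and use a prime for the next iterate. For an index set $\mathcal J$, the vector $v_{\mathcal J}$ is $v$ with all other coordinates set to zero.

W.h.p., at every step, for all $k$ and for $\mathcal J\in\{[P],[d]\}$,
$$|s|\le3\Lambda\sqrt P,\quad|x_k^\perp|\le2\ell\sqrt{1-v_k^2},\quad|\langle v_{\mathcal J},x^\perp\rangle|\le2\ell\|v_{\mathcal J}\|,\quad\|x_{\mathcal J}^\perp\|^2\ge|\mathcal J|/2.\tag{7}$$
The last bound follows from $\|x_{\mathcal J}^\perp\|\ge\|x_{\mathcal J}\|-|v\cdot x|$ and $|\mathcal J|\ge K$.

### E.1 Dynamics of a mass ratio

Let $\mathcal J\in\{[P],[d]\}$, $n=|\mathcal J|$ and $\emptyset\ne\mathcal I\subseteq\mathcal J$. Define
$$X=\frac{\|v_{\mathcal I}\|^2}{\|v_{\mathcal J}\|^2},\qquad\underline X=\frac{K|\mathcal I|}n,\qquad\omega=\min\Big(1,\frac{\eta^2Pn}{\|v_{\mathcal J}\|^2}\Big).$$
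Put $\alpha_{\mathcal I}=\eta\langle v_{\mathcal I},g\rangle/\|v_{\mathcal I}\|^2$, and define $\alpha_{\mathcal J}$ in the same way. Let $D=2(\alpha_{\mathcal I}-\alpha_{\mathcal J})$ if $X>\underline X$ and $\omega<1$, and let $D=0$ otherwise. Write $\mu_t=\mathbb E[D_t\mid\mathcal F_t]$. If $v_{\mathcal J}=0$, set $D=\omega=0$; the proof shows that this does not occur on (7).

**Lemma E.1.** *W.h.p., $X_0\le\underline X$ and $X_{t+1}\le2\max(X_t,\underline X)$ for all $t<T$. Moreover, whenever $X_t>\underline X$ on a window $[t_0,t_1)\subseteq[0,T)$,*
$$\log\frac{X_{t_1}}{X_{t_0}}\le\frac1{10}+\sum_{t=t_0}^{t_1-1}(\mu_t-\ell^{-4}\omega_t).\tag{8}$$

*Proof.* The Gaussian representation of $v_0$ gives $X_0\le8\ell^2|\mathcal I|/n$ w.h.p.

Let $u=v_{\mathcal J}/\|v_{\mathcal J}\|$, $\theta=\eta s/\|v_{\mathcal J}\|$ and $w=|\theta|\sqrt n$. Then
$$X'=\frac{\|u_{\mathcal I}+\theta x_{\mathcal I}^\perp\|^2}{1+2\alpha_{\mathcal J}+\theta^2\|x_{\mathcal J}^\perp\|^2}.$$
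By (7), $\|\theta x_{\mathcal I}^\perp\|\le\kappa w\sqrt{\underline X}$ and $|\alpha_{\mathcal J}|\le\kappa w$. Using $2w\le1+w^2$, we see that the denominator is positive and
$$\frac{X'}{\max(X,\underline X)}\le\frac{(1+\kappa w)^2}{1-2\kappa w+w^2/2}\le\frac{1+\kappa}{1-\kappa}\cdot\frac{1+\kappa w^2}{1+w^2/4}\le2.\tag{9}$$

Now suppose $X>\underline X$. We claim that
$$\log(X'/X)\le D+\ell^{-5}\omega-\ell^{-3}\omega\chi.\tag{10}$$
Note that $w^2\ge c_0^2\omega\chi$ always.

If $\omega=1$, the claim follows from (9). Indeed, $\log\frac{1+\kappa}{1-\kappa}\le\ell^{-5}$. The second factor in (9) decreases in $w$, and is bounded away from $1$ when $w\ge c_0$.

If $\omega<1$, then $w\le3\Lambda\sqrt\omega$, so $|\alpha_{\mathcal J}|\le1/4$. The numerator of $X'$ is at most $X(1+2\alpha_{\mathcal I}+\kappa^2w^2)$. The denominator is at least $(1+2\alpha_{\mathcal J})(1+w^2/4)$. Since $a-a^2\le\log(1+a)$ for $|a|\le1/2$,
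$$\log(X'/X)\le D+5\kappa^2w^2-\log(1+w^2/4).$$
This gives (10), because $5\kappa^2w^2\le180\ell^{-12}\omega$.

Finally, when $X>\underline X$ and $\omega<1$, the conditional $L^p$ norm of $D$ is at most
$$\frac{4\eta\Lambda\sqrt P}{\|v_{\mathcal I}\|}=4\Lambda\sqrt{\frac\omega{nX}}\le4\ell^{-7}\sqrt\omega.$$
Sum (10) and apply Lemma 4.3. ∎

### E.2 The cost of staying in the subspace

Take $\mathcal I=[P]$ and $\mathcal J=[d]$. The ratio is then $r_t=\|v_{t,\le P}\|^2$, its threshold is $\underline r=KP/d$, and $\omega_t=\min(1,\eta_t^2dP)$. Let $\mathcal S=\{t<T:r_t\ge4\underline r\}$.

**Lemma E.2.** *W.h.p., $\sum_{t\in\mathcal S}\omega_t\le4B^2\ell^8T/(dP)$.*

*Proof.* Lemma 2.1(a) gives $\mathbb E\langle v_{\le P},g\rangle=\rho(1-r)\le Br$. Also $\langle v,g\rangle=0$. Since $\mu_t=0$ when $\omega_t=1$, in all cases
$$\mu_t\le2B\sqrt{\frac{\omega_t}{dP}}\le\frac{\omega_t}{2\ell^4}+\frac{2B^2\ell^4}{dP}.$$
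Consider a maximal interval in $[0,T)$ on which $r_t>\underline r$, and suppose it meets $\mathcal S$. Let $t_0$ be its first point and $t_1$ its last point in $\mathcal S$. Lemma E.1 gives $r_{t_0}\le2\underline r$, so (8) yields
$$\log2\le\frac1{10}+\frac{2B^2\ell^4(t_1-t_0)}{dP}-\frac1{2\ell^4}\sum_{t=t_0}^{t_1-1}\omega_t.$$
Since $\log2-1/10\ge\omega_{t_1}/(2\ell^4)$, we obtain $\sum_{t=t_0}^{t_1}\omega_t\le4B^2\ell^8(t_1-t_0)/(dP)$. Sum over these disjoint intervals. ∎

### E.3 The cost of finding a direction

*Proof of Theorem 2.2(a).* Apply Lemma E.1 with $\mathcal I=\{k\}$ and $\mathcal J=[P]$, for each $k\le P$. The ratios are $q_{t,k}=v_{t,k}^2/r_t$. Write $\tilde\omega_t=\min(1,\eta_t^2P^2/r_t)$ and $\tilde\mu_t$ for the associated quantities. We keep $\omega_t$ as in Section E.2.

Suppose that $\max_kq_{t,k}\ge4K/P$ for the first time at $t_1\le T$, and let $k$ attain the maximum. Let $t_0-1$ be the last earlier time with $q_{t,k}\le K/P$. Then $q_{t_0,k}\le2K/P$, and (8) gives
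$$\frac12\le\sum_{t=t_0}^{t_1-1}(\tilde\mu_t-\ell^{-4}\tilde\omega_t).\tag{11}$$
Terms with $\tilde\omega_t=1$ are negative, so we discard them. For the others, Lemma 2.1(a) gives
$$\tilde\mu_t=2\eta_t\Big(\psi(v_{t,k})-\sum_{j\le P}\psi(v_{t,j})q_{t,j}\Big)\le H\eta_tr_t^{L/2-1},\qquad H=4B\Big(\frac{4K}P\Big)^{L/2-1}.$$
Substitute $\eta_t=\sqrt{\tilde\omega_tr_t}/P$ and maximize over $\sqrt{\tilde\omega_t}$. This gives
$$\tilde\mu_t-\ell^{-4}\tilde\omega_t\le\frac{\ell^4H^2r_t^{L-1}}{4P^2}\le\frac{\ell^{O(1)}r_t}{P^L}.\tag{12}$$
As $r_t\le1$, (11) forces $T\ge\ell^{-O(1)}P^L$.

We now bound the same sum in a second way. For $t\notin\mathcal S$, the right side of (12) is at most $\ell^{O(1)}/(dP^{L-1})$. For $t\in\mathcal S$ with $\tilde\omega_t<1$, we have $\eta_t\le1$, and therefore
$$\eta_t\le\omega_t+\frac1{dP}.$$
This is immediate if $\omega_t=1$, and otherwise follows from $\eta_t=\sqrt{\omega_t/(dP)}$. By Lemma E.2, these times contribute at most $H(4B^2\ell^8+1)T/(dP)$. The whole sum in (11) is thus at most $\ell^{O(1)}T/(dP^{L/2})$. This forces $T\ge\ell^{-O(1)}dP^{L/2}$.

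For large $C$, these two bounds contradict the assumption on $T$. Hence $v_{t,k}^2\le q_{t,k}<4K/P\le\ell^C/(2P)$ throughout.

For the loss, let $\Psi=\sum_{k\le P}h_L(x_k)$, so that $\mathbb E\Psi^2=P$. If $\|a\|_1\le\ell^{-C}P^{L/2}$, then
$$|\mathbb E(f_*-f)\Psi|=|\hat\phi_L|\,\Big|P-\sum_ia_i\sum_{k\le P}\langle v_{t,i},e_k\rangle^L\Big|\ge|\hat\phi_L|\Big(P-\|a\|_1\Big(\frac{4K}P\Big)^{L/2-1}\Big)\ge\frac{|\hat\phi_L|P}2.$$
The Cauchy–Schwarz inequality gives $\mathcal L\ge\hat\phi_L^2P/8$. ∎

### E.4 The cost of accuracy

*Proof of Theorem 2.2(b).* Take $k=1$, and now put
$$Y=1-v_1^2,\qquad w=\eta\|g\|,\qquad A=2\eta v_1g_1,\qquad\omega=\min(1,\eta^2dP/\varepsilon).$$
Since $Y\le\|v-e_1\|^2$, it suffices to show $Y_t>\varepsilon$. W.h.p., $Y_0>1/2$.

By (7), $|\eta g_1|\le\ell^{-5}w\sqrt Y$. The Cauchy–Schwarz inequality gives
$$(v_1')^2=\frac{(v_1+\eta g_1)^2}{1+w^2}\le v_1^2+\ell^{-10}Y,$$
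so $Y'\ge Y/2$ at every step. If $Y\le4\varepsilon$, then $v_1^2\ge1/2$, and
$$Y-Y'=\frac{A+\eta^2g_1^2-v_1^2w^2}{1+w^2}\le\frac{A-w^2/4}{1+w^2}.$$
If also $\omega=1$, then $|A|\le4\ell^{-5}w\sqrt\varepsilon\le w^2/8+\ell^{-5}\varepsilon$. If $\omega<1$, then (7) gives $|A|\le1/8$, so
$$\frac A{1+w^2}\le A+\frac{w^2}{8(1+w^2)}.$$

Set $D=A/\varepsilon$ when $\omega<1$ and $Y\le4\varepsilon$, and $D=0$ otherwise. Since $w^2\ge c_0^2\varepsilon\omega\chi/2$, both cases give
$$\frac{Y-Y'}\varepsilon\le D+\ell^{-5}\omega-\ell^{-3}\omega\chi\qquad\text{whenever }Y\le4\varepsilon.$$
By Lemma 2.1(b), $D$ has conditional $L^p$ norm at most $4\Lambda\sqrt{\omega/d}\le4\ell^{-7}\sqrt\omega$. Since $b_2+\psi(v_1)-\rho\le2BY$, its conditional mean satisfies $\mu\le16B\sqrt{\omega\varepsilon/(dP)}$.

Suppose that $Y_t\le\varepsilon$ for the first time at $t_1\le T$. Let $t_0-1$ be the last earlier time with $Y_t>4\varepsilon$. Then $Y_{t_0}\ge2\varepsilon$, and Lemma 4.3 gives
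$$1\le\frac1{10}+\sum_{t=t_0}^{t_1-1}(\mu_t-\ell^{-4}\omega_t)\le\frac1{10}+\frac{64B^2\ell^4\varepsilon T}{dP}.$$
This contradicts $T\le\ell^{-C}dP/\varepsilon$. ∎

## F Analysis of the spectral initialization

**Lemma F.1.** *Let $Z$ be a random $n_1\times n_2$ matrix with $\|a^\top Zb\|_{L^p}\le\nu$ for all unit $a,b$. Suppose $n_1\le\min(n_2,n)$ and $n_2,n\le e^{O(\ell)}$. Then the average $\bar Z$ of $n$ independent copies satisfies $\|\bar Z-\mathbb EZ\|\le\ell^3\nu\sqrt{n_2/n}$ w.h.p.*

*Proof.* The Frobenius norm of $Z$ has $L^p$ norm at most $M=\nu\sqrt{n_1n_2}$. By (3), truncating at $3M$ changes no sample w.h.p. and moves the mean by at most $Me^{-p}$. Both $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most $n_2\nu^2$. Bernstein's inequality bounds the deviation by $O(\ell\nu\sqrt{n_2/n}+\ell^2M/n)$. Finally, $M/n\le\nu\sqrt{n_2/n}$. ∎

**Lemma F.2.** *With probability at least $1-\delta/2-e^{-\ell^2+O(\ell)}$, the initialization of Section 4.3 places a neuron within distance $1/4$ of each $e_k$, $k\le P$.*

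*Proof.* In this proof, $\kappa=\ell^{-6}$.

**The subspace.** The matrix averaged in step 1 has mean $\Pi=\sum_{k\le P}e_ke_k^\top$. Lemma F.1 applies with $\nu=\ell^{O(1)}\sqrt P$, so the average is within $\kappa/2$ of $\Pi$. By Weyl's inequality, it is also within $\kappa/2$ of $UU^\top$. Hence $\|UU^\top-\Pi\|\le\kappa$. Condition on such a $U$.

Let $A$ have columns $u_k=U^\top e_k$ for $k\le P$, and put $\Gamma=A^\top A$. Then $(1-\kappa)I\preceq\Gamma\preceq I$. Replacing $U$ by $UO$ with $O$ orthogonal does not change the law of the output. By polar decomposition, we may therefore assume $A=\Gamma^{1/2}$. Thus $\|A-I\|\le\kappa$, and the $k$th column of $U$ is within $\sqrt{2\kappa}$ of $e_k$.

**The population iteration.** The averages in step 2 have mean $M=\sum_ku_k(u_k^{\otimes(L-1)})^\top$. Write $\circ$ for the entrywise product, and recall Schur's inequality $\|X\circ Y\|\le\|X\|\|Y\|$. It gives $\|M\|^2=\|A\Gamma^{\circ(L-1)}A^\top\|\le1$. Define
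$$\mathcal KW=M(W\otimes I)M^\top=A\big[\Gamma^{\circ(L-2)}\circ(A^\top WA)\big]A^\top,\qquad\mathcal DW=I\circ W.$$
Replacing the factors $A$ and $\Gamma$ by $I$ one at a time shows that
$$\|\mathcal KW\|\le\|W\|,\qquad\|(\mathcal K-\mathcal D)W\|\le(L+2)\kappa\|W\|.\tag{13}$$
Both maps are self-adjoint for the trace inner product. By duality, (13) also holds in nuclear norm. So $F_{j,k}=\mathcal K^j(e_ke_k^\top)$ satisfies
$$\|F_{j,k}\|_*\le1,\qquad\|F_{j,k}-e_ke_k^\top\|_*\le j(L+2)\kappa.\tag{14}$$

**The sampling error.** For unit $a,b$, the polynomial $a^\top\mathcal H(U^\top x)b$ has degree $L$ and $L^2$ norm at most $1$. By hypercontractivity and Hölder's inequality, its product with $y$ has $L^p$ norm at most $\ell^{O(1)}\sqrt P$.

Put $\sigma=\kappa P^{-L/4}$, and let $E$ be the error of one average in step 2. For $Y\in\mathbb R^{P^{L-1}\times P}$ and $F\in\mathbb R^{P\times P}$ independent of that batch, Lemma F.1 gives, w.h.p.,
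$$\|E\|\le\sigma P^{(L-1)/2},\qquad\|EY\|\le\sigma\sqrt P\|Y\|,\qquad|\langle EY,F\rangle|\le\sigma\|Y\|\|F\|_*.$$
The last bound is the scalar case of the lemma, after a singular value decomposition of $F$.

Write $W_{j+1}=\mathcal KW_j+N_j$, where
$$N_j=(\hat M_j-M)(W_j\otimes I)M^\top+\hat M_j(W_j\otimes I)(\hat M_j'-M)^\top.$$
Apply the preceding bounds to the first term given $W_j$. Apply them to the transpose of the second term given $W_j$ and $\hat M_j$. Since $\sigma\sqrt P\,(2+\sigma P^{(L-1)/2})\le3\kappa$, w.h.p. for all $i,j\le\ell$ and $k\le P$,
$$\|N_j\|\le3\kappa\|W_j\|,\qquad|\langle N_j,F_{i,k}\rangle|\le3\kappa\|W_j\|/\sqrt P.\tag{15}$$

**The diagonal is preserved.** W.h.p., $\|W_0\|\le3\ell\sqrt P$ and $\|\mathcal DW_0\|\le2\ell$. By (13) and (15), $\|W_j\|\le4\ell\sqrt P$ for $j\le\ell$. Self-adjointness gives
$$(W_j)_{kk}=\langle W_0,F_{j,k}\rangle+\sum_{i<j}\langle N_i,F_{j-1-i,k}\rangle.$$
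By (14), the first term differs from $(W_0)_{kk}$ by a centered Gaussian with standard deviation $O(\ell\kappa)$. By (15), the sum is $O(\ell^2\kappa)$. So w.h.p. $\|\mathcal D(W_j-W_0)\|=O(\ell^{-4})$ for all $j\le\ell$.

**The other entries vanish.** By (13) and (15), $\|W_{j+1}-\mathcal DW_j\|\le(L+5)\kappa\|W_j\|$. Hence $\|W_{j+1}\|\le3\ell+(L+5)\kappa\|W_j\|$, which gives $\|W_\ell\|\le4\ell$. One more step yields
$$\|W_{\ell+1}-\mathcal DW_0\|=O(\ell^{-4}).$$

By Lemma A.1, for each $k$ some repetition has a diagonal of $W_0$ satisfying (4). Then $\mathcal DW_0$ has top eigenvector $e_k$ and eigenvalue gap at least $2/\ell$. By the Davis–Kahan theorem, the eigenvector moves by at most a constant times the perturbation divided by the gap. So $w$ is within $O(\ell^{-3})$ of $\pm e_k$, and one of $\pm Uw$ is within $1/4$ of $e_k$. ∎

*Proof of Theorem 2.3.* A neuron within $1/4$ of $e_1$ lies in $\mathcal B(1/2,1/2)$. Apply the part of Appendix D that uses step size $\eta'$, followed by Lemma C.1. ∎

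**Proposition F.3.** *Let $\varsigma^2=P$, let $d$ be large, and draw the orthonormal directions uniformly. Suppose an estimator outputs $m\le e^{d/12}$ unit vectors from $n$ samples. If, with probability at least $1/2$, every $v_k^*$ is within $1/2$ of an output, then $n=\Omega(dP)$.*

*Proof.* Fix an output list, and let $k\le\lceil P/2\rceil$. Given the earlier directions, $v_k^*$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. Being within $1/2$ of an output requires inner product at least $7/8$. The spherical cap bound $\mathbb P(\langle v_k^*,u\rangle\ge t)\le e^{-d't^2/2}$ bounds the probability of this by $me^{-d/6}$. So a fixed list succeeds with probability at most $e^{-dP/24}$.

Compare each label with an independent $\mathcal N(0,P)$ variable. The mutual information between the directions and the data is then at most $n\mathbb Ef_*^2/(2P)=n\|\phi\|_{L^2}^2/2$. Fano's inequality gives
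$$\frac12\le\frac{n\|\phi\|_{L^2}^2/2+\log2}{dP/24}.\qquad∎$$

## G Proofs of the technical lemmas

*Proof of Lemma 4.1.* Let $\tilde D_t=D_t\mathbf 1\{|D_t|\le3\sigma_t\}$. By (3), w.h.p. $\tilde D_t=D_t$ throughout the window. By Hoeffding's lemma, for either sign,
$$\mathbb E\exp\Big(\pm\lambda\sum(\tilde D_t-\mathbb E[\tilde D_t\mid\mathcal F_t])-\tfrac92\lambda^2\sum\sigma_t^2\Big)\le1.$$
By Markov's inequality, w.h.p. the centered sum has magnitude at most $\frac92\lambda\sum\sigma_t^2+\ell^2/\lambda$. Truncation moves each conditional mean by at most
$$\sigma_te^{-p}\le\frac{\lambda\sigma_t^2}2+\frac{e^{-2p}}{2\lambda}.$$
Summing proves the first claim. For the second, take $\lambda=\ell/(\sigma\sqrt j)$. ∎

*Proof of Lemma 4.2.* Put $w_j=\prod_{t=n-j+1}^{n-1}(1-\alpha_t)$ for $1\le j\le n$, and $w_{n+1}=0$. Unrolling the recursion and summing by parts gives
$$X_n-X_0\prod_{t<n}(1-\alpha_t)=\sum_{j=1}^nw_j\xi_{n-j}=\sum_{j=1}^n(w_j-w_{j+1})\sum_{t=n-j}^{n-1}\xi_t.$$
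The numbers $w_j-w_{j+1}$ form a probability distribution on $\{1,\dots,n\}$. Its mean is $\sum_jw_j\le\min(n,1/\alpha)$. Apply Jensen's inequality to $F$. ∎

*Proof of Lemma 4.3.* Apply Lemma 4.1 on every window, first to $D_t$ with $\lambda=\ell^4$, and then to $\omega_t\chi_t$ with $\lambda=c_0/10$. Since $\omega_t^2\le\omega_t$, w.h.p.
$$\sum(D_t-\mu_t)\le80\ell^{-10}\sum\omega_t+2\ell^{-2},\qquad\sum\omega_t\chi_t\ge\frac{c_0}2\sum\omega_t-\frac{20\ell^2}{c_0}.$$
For large $\ell$, we have $\frac{c_0}2\ell^{-3}-\ell^{-5}-80\ell^{-10}\ge\ell^{-4}$ and $2\ell^{-2}+20/(c_0\ell)\le1/10$. Combining these bounds proves the lemma. ∎
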